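# Max-Flow Problem of Strang's Type for Source–Sink Commodities with $\ell_p$-Loads

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

By the theorem of Ford and Fulkerson [3], a single commodity can be shipped through a finite network unless some cut forbids it. Strang [18] gave a form of this theorem in which the sources and sinks are prescribed by a function $f$. Muku and Yamasaki [11] proved that form on infinite networks when $f$ has finite support. With several commodities, a gap opens between flows and cuts. We shall study this gap when the load of an arc is the $\ell_p$-norm of the flows on it. For commodities with one source and one sink each, $k$ terminals in all, and fixed $1<p<\infty$, we show that its worst order is exactly $(\log k)^{1/p}$.

Let $G$ be a connected, locally finite graph without self-loops, with a countable set $X$ of nodes and a set $Y$ of arcs. A capacity is a non-negative real function $C$ on $Y$. For disjoint $A,B\subset X$, let $C(A,B)$ be the total capacity of the arcs joining $A$ and $B$ in either direction, and put $\kappa(A)=C(A,X-A)$.

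For a function $w$ on $Y$, let $\operatorname{div}w(x)$ be the net outflow at $x$. If $\operatorname{div}w=\alpha-\beta$, we call $w$ a flow from $\alpha$ to $\beta$. We write $\varphi_x$ for the characteristic function of $\{x\}$, and $\alpha(A)=\sum_{x\in A}\alpha(x)$.

Let $f=(f_i)\ne0$ be a finite family of finitely supported functions with $f_i(X)=0$. The nodes at which $f$ does not vanish are the terminals, and $k$ denotes their number. We consider the following problems, in which $w=(w_i)$ is required to have finite support.

(1.1) Find $M_p(f;C)=\sup\{t\ge 0;\ \operatorname{div}w=tf \text{ and } \|w(y)\|_p\le C(y)\text{ on }Y\text{ for some }w\}$.

(1.2) Find $M_p^*(f;C)=\inf\{\kappa(A)/\|f(A)\|_p;\ A\subset X,\ f(A)\neq0\}$.

We say that $f$ is of *pair type* if $f_i=d_i(\varphi_{a_i}-\varphi_{b_i})$ with $d_i>0$ and $a_i\ne b_i$ for every $i$.

If $p=\infty$, the commodities do not interact, and $M_\infty=M_\infty^*$ by [11]. If $p=1$ and $f$ is of pair type, (1.1) is the concurrent flow problem, and the worst ratio $M_1^*/M_1$ has order $\log k$ (Leighton and Rao [7], Linial, London and Rabinovich [8], Aumann and Rabani [1]). Loads measured by other norms were studied by Gupta, Hajiaghayi and Räcke [4] and by Chen and Ye [2]. For instance, the $\ell_2$-load is the standard deviation of the total flow when the demands fluctuate independently. Räcke's theorem [15] bounds the ratio by $O(\log|X|)$ for every norm on a finite network. We know of no published bound of smaller order for $1<p<\infty$.

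Our main result is the following.

**THEOREM 1.1.** *Let $1<p<\infty$. There is a constant $c_p$, depending only on $p$, such that for every $G$, every $C$ and every $f$ of pair type,*
$$M_p(f;C)\le M_p^*(f;C)\le c_p(\log k)^{1/p}M_p(f;C).$$

On a finite network, the flows can be chosen before the demands are known.

**THEOREM 1.2.** *Let $1<p<\infty$, let $G$ be finite, let $C>0$, and let $S$ be a set of $k\ge2$ nodes. There are flows $j_{ab}$ from $\varphi_a$ to $\varphi_b$ $(a,b\in S,\ a\neq b)$ such that, for every $f$ of pair type with terminals in $S$,*
$$\|(d_i\,j_{a_ib_i}(y))_i\|_p\le c_p(\log k)^{1/p}\,C(y)/M_p^*(f;C)\quad\text{on }Y.$$

The order of these bounds is optimal. Moreover, for $p>2$ they are false for general $f$, so they cannot be derived from any estimate valid for all $\ell_p$-valued demands.

**THEOREM 1.3.** (a) *For $1<p<\infty$ and $n\ge1$, there are a finite series-parallel network and an $f$ of pair type with $k\le4^n$ such that $M_p^*/M_p\ge\frac14(1-2^{1-p})^{1/p}n^{1/p}$.*

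(b) *For $2<p<\infty$ and $n\ge\lceil p\rceil$, there are a finite network and an $f$, not of pair type, with $k=2^n$ such that $M_p^*/M_p\ge n^{1-1/p}/(2\lceil p\rceil^2)$.*

We do not determine how the best $c_p$ depends on $p$.

Like Räcke [14] and Räcke and Shah [16], we decompose the network hierarchically into sets with well-linked boundaries. We choose each partition by minimizing $\sum\kappa(Q)^s$ with $1<s<p$, which makes the linking constant independent of $k$. The price is a weaker expansion property, under which one level of the hierarchy may already cost $(\log k)^{1/p}$. Section 3 shows that the $l$-th part of a partition need only pay $(\log 2l)^{1/p}$. In Section 4 we join the levels by taking a maximum of capacities instead of a sum of flows, so that the $p$-th powers of these costs add up and telescope. Section 5 treats infinite networks, and Section 6 proves Theorem 1.3.

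## 2. Linked measures

From now on $1<p<\infty$, $q=p/(p-1)$ and $s=(1+p)/2$. The sign $\lesssim$ means an inequality up to a factor depending only on $p$. In Sections 2–4, networks are finite and $C>0$. A flow *in* a set $R$ of nodes uses only arcs with both ends in $R$. We denote by $\nabla u(y)$ the value of $u$ at the tail of $y$ minus its value at the head, so that $\sum_xu\operatorname{div}w=\sum_yw\nabla u$.

We shall use the Ford–Fulkerson theorem and the usual decomposition into paths. Let $w$ be a flow from $\alpha\ge0$ to $\beta\geq0$. Then there are weights on simple paths, trivial paths included, whose starting points have distribution $\alpha$, whose end points have distribution $\beta$, and whose total on each arc $y$ is at most $|w(y)|$.

We also need the following case of the triangle inequality:

(2.1) $\quad(x^s+y^s)^{1/s}\le2^{1/s}x+(y-x)\quad$ for $0\le x\le y$.

A function $\beta\ge0$ on $R$ is called *$\varepsilon$-linked in $R$* if
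$$C(A,R-A)\ge\varepsilon\min\{\beta(A),\beta(R-A)\}\quad\text{for all }A\subset R.$$
The next lemma is a form of Matoušek's extrapolation argument [9].

**LEMMA 2.1.** *Let $\beta\ne0$ be $\varepsilon$-linked in $R$, and let $g=(g_i)$ satisfy $\|g(x)\|_p\le\beta(x)$ on $R$. Then there are flows $w_i$ in $R$ from $g_i$ to $g_i(R)\beta/\beta(R)$ such that $\|w(y)\|_p\lesssim C(y)/\varepsilon$.*

PROOF. Put $g'=g-g(R)\beta/\beta(R)$. Then $g'(R)=0$ and $\|g'(x)\|_p\le2\beta(x)$. The compact convex set of all $\operatorname{div}w$, with $w$ in $R$ and $\|w(y)\|_p\le C(y)$, has the support function $u\mapsto\sum_yC(y)\|\nabla u(y)\|_q$. So it suffices to bound $\sum_x\langle g'(x),u(x)\rangle$ by a multiple of this function. We may assume that $0$ is a $\beta$-median of each $u_i$.

Put $\Phi(z)=(z_i|z_i|^{q-1})_i/\|z\|_q^{q-1}$ and $\Phi(0)=0$. Then $\|\Phi(z)\|_1=\|z\|_q$. Differentiation and Hölder's inequality show that $\Phi$ is $(2q-1)$-Lipschitz from $\ell_q$ to $\ell_1$.

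Each coordinate of $v=\Phi(u)$ has $0$ as a median. The coarea formula [11; Lemma 2.2], applied to its positive and negative parts, gives $\varepsilon\sum\beta|v_i|\le\sum C|\nabla v_i|$. Hence
$$\sum_x\langle g',u\rangle\le2\sum_x\beta\|v\|_1\le\frac{2(2q-1)}{\varepsilon}\sum_yC\|\nabla u\|_q.\qquad\square$$

## 3. Flows on an expanding network

In this section $H$ is a connected network whose node set $V$ has at least two elements. For $v\in V$ and $A,R\subset V$ with $R\neq\emptyset$, put
$$\mu(v)=\kappa(\{v\})^s,\qquad N(A)=\mu(A)^{1/s},\qquad\theta_R=\mu|_R/\mu(R).$$
The function $N$ is subadditive. For disjoint subsets $Q$ of $R$ we have $\sum N(Q)^p\le N(R)^p$. Our aim is the following.

**PROPOSITION 3.1.** *Assume that*

(3.1) $\quad\min\{N(A),N(V-A)\}\le3\kappa(A)\quad$ *for all $A\subset V$.*

*Let $v_1,v_2,\dots$ be any enumeration of $V$, and let $1\le h\le|V|$. Then there are flows $\Gamma_i$ from $N(v_i)\varphi_{v_i}$ to $N(v_i)\theta_V$ $(1\le i\le h)$ such that*
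$$\|\Gamma(y)\|_p\lesssim\big(\log(2\min\{l,h\})\big)^{1/p}C(y)$$
*for every $l$ and every arc $y$ incident with $v_l$.*

For a partition $\mathcal Q$ of $R$, let $\operatorname{cut}\mathcal Q$ be the total capacity of the arcs joining different parts. We call $R$ *$\Lambda$-stable* if
$$\sum_{Q\in\mathcal Q}N(Q)-N(R)\le\Lambda\operatorname{cut}\mathcal Q\quad\text{for every partition }\mathcal Q\text{ of }R.$$
We call $R$ *stable* if this holds with $\Lambda=\Lambda_\infty:=6+\sum_{t\ge1}2^{-t/p}$. By (2.1), a stable set satisfies

(3.2) $\quad\min\{N(A),N(R-A)\}\lesssim C(A,R-A)\quad$ for $A\subset R$.

In particular $R$ is connected. Since $N(R)\theta_R(A)\le N(A)$, Lemma 2.1 applies to $\beta=N(R)\theta_R$ with $\varepsilon\gtrsim1$.

We first spread every node over a mass at least $M$.

**LEMMA 3.2.** *Let $R$ be stable and $0<M\le\mu(R)/2$. There are a Markov kernel $\sigma$ on $R$ which preserves $\mu$, and flows $w_x$ in $R$ from $\varphi_x$ to $\sigma(x,\cdot)$, such that*
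$$\sigma(x,x')\le\mu(x')/M,\qquad\sum_x\mu(x)|w_x(y)|\lesssim M^{1-1/s}C(y).$$

PROOF. A partition of $R$ into groups of mass greater than $M$ gives an admissible kernel, namely $\sigma(x,\cdot)=\theta_Q$ for $x$ in the group $Q$. A choice of one simple path for each pair in a group gives flows $w_x$. There are finitely many such choices, and we may take convex combinations of them.

By the minimax theorem, it therefore suffices to prove the following. Give the arcs in $R$ positive lengths $\ell$, let $\operatorname{dist}$ be the path metric, and put $W=\sum C\ell$. Then there is such a partition with

(3.3) $\quad\sum_{x,x'}\mu(x)\sigma(x,x')\operatorname{dist}(x,x')\lesssim M^{1-1/s}W$.

Let $r(x)$ be the least radius for which the closed ball about $x$ has mass greater than $M$. As in [10], go through the nodes in order of increasing $r$, and make $x$ a centre if no earlier centre lies within distance $2r(x)$. Assign each node to a nearest centre. The group of a centre $z$ contains its closed ball of radius $r(z)$, and every $x$ is within $2r(x)$ of its centre. So the left side of (3.3) is at most $4\sum\mu(x)r(x)$.

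To estimate this sum, let $B$ denote open balls. For $r(x)>0$ put
$$a_n(x)=\mu(B(x,4^{-n}r(x)))/M,\qquad D=8^{s/(s-1)}.$$
There is an $n=n(x)\ge0$ with

(3.4) $\quad a_n(x)\le D^{1/s}8^{-n}a_{n+1}(x)^{1/s}$.

Indeed, otherwise $a_0\le1$ would give $a_n\le D^{-n}$ by induction, whereas $a_n\ge\mu(x)/M>0$.

Fix $n$, and put $\rho(x)=4^{-n}r(x)$ for the nodes with $n(x)=n$. Go through them in order of decreasing $\rho$, and select each node which lies in no ball $B(z,\rho(z))$ about a previously selected $z$. Distinct selected nodes satisfy $\operatorname{dist}(z,z')\ge(\rho(z)+\rho(z'))/2$. Hence the functions $u_z=(\rho(z)/2-\operatorname{dist}(z,\cdot))_+$ have disjoint supports, and $\sum_z|\nabla u_z|\le\ell$.

A closed ball about $z$ with radius in $[\rho(z)/4,\rho(z)/2)$ has mass between $Ma_{n+1}(z)$ and $M$. So (3.2) and the coarea formula give
$$\sum_z\rho(z)(Ma_{n+1}(z))^{1/s}\lesssim\sum_z\sum_yC|\nabla u_z|\le W.$$
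Together with (3.4), this yields
$$\sum_{n(x)=n}\mu(x)r(x)\le4^n\sum_z\rho(z)Ma_n(z)\lesssim2^{-n}M^{1-1/s}W.$$
Summing over $n$, we obtain (3.3). $\square$

For $Q\subset R$, a *$Q$-flow in $R$* will mean a flow in $R$ from $N(Q)\theta_Q$ to $N(Q)\theta_R$.

**LEMMA 3.3.** *Let $R$ be stable, and let $\mathcal Q$ be a family of disjoint subsets of $R$ with $M\le\mu(Q)<2M$. Then there are $Q$-flows $g_Q$ in $R$ with $\|(g_Q(y))_Q\|_p\lesssim C(y)$.*

PROOF. Put $M_j=2^jM$ and $\nu_Q^0=\theta_Q$. For $j\ge1$, as long as $M_j\le\mu(R)/2$, take $\sigma_j$ and $w^j_x$ from Lemma 3.2 for the mass $M_j$, and put
$$\nu_Q^j=\nu_Q^{j-1}\sigma_j,\qquad F_Q^j=\sum_x\nu_Q^{j-1}(x)w_x^j.$$
Then $F^j_Q$ is a flow from $\nu_Q^{j-1}$ to $\nu_Q^j$. By induction, $\nu_Q^j\le\mu/M_j$ and $\sum_Q\mu(Q)\nu_Q^j\le\mu$. Therefore
$$|F_Q^j|\lesssim M_j^{-1/s}C,\qquad\sum_Q\mu(Q)|F_Q^j|\lesssim M_j^{1-1/s}C.$$
It follows that $\sum_Q(N(Q)|F_Q^j|)^p\lesssim2^{-j(p/s-1)}C^p$. Since $p>s$, the $p$-th roots of these bounds are summable in $j$.

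For the last index $j\geq0$ we have $M_j>\mu(R)/4$, so that $\|(N(Q)\nu_Q^j(x))_Q\|_p\le4N(R)\theta_R(x)$. Lemma 2.1 supplies the remaining flows to $N(Q)\theta_R$. $\square$

To combine different sizes, we let small commodities travel along the paths of much larger ones. This idea is due to Plotkin and Tardos [13].

**LEMMA 3.4.** *Let $R$ be stable, and let $Q_1,\dots,Q_n$ be disjoint stable subsets of $R$. Then there are $Q_i$-flows in $R$ whose $\ell_p$-norm is $\lesssim(\log2n)^{1/p}C$ on every arc.*

PROOF. Write $N_i=N(Q_i)$. Divide the indices into classes according to the dyadic interval containing $\mu(Q_i)$, and apply Lemma 3.3 to each class. Decompose the resulting flow $g_i$ into paths $\gamma$ with positive weights $\omega_i(\gamma)$. Write $i\prec j$ if $N_i\le N_j/(2n^3)$.

A *plan* for $i$ divides the weight of each of its paths $\gamma$ into portions. A portion either follows $\gamma$ to the end, or follows $\gamma$ up to some node and from there follows a path $\gamma'$ of some $j\succ i$ to its end. The part travelled along $\gamma$ is called its *own part*. We require that the total weight which $i$ transfers to the path $\gamma'$ of $j$ be at most $\omega_j(\gamma')/n^2$. If equality holds, we say that $i$ *fills* $\gamma'$.

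The plans for $i$ form a nonempty compact polytope. Choose one which minimizes the weighted number of arcs in own parts. It has two properties.

(i) The paths filled by $i$ have total weight at most $n^2N_i$.

(ii) If an own part of positive weight uses the arc $y$, then $i$ fills every path through $y$ of every $j\succ i$. Otherwise some weight could be transferred just before $y$.

From the plan for $j$, delete all portions of those paths of $j$ which are filled by some $i\prec j$. By (i), at most the weight $N_j/2$ is lost. Multiply the remaining portions by a factor at most $2$ to restore the total $N_j$.

By (ii), the remaining own parts of $i$ and $j$ share no arc if $i\prec j$. So the own parts on a given arc come from $\lesssim\log2n$ classes, and their $\ell_p$-norm is $\lesssim(\log2n)^{1/p}C$. The transferred parts of any one index load an arc by at most $2n^{-2}\sum_j|g_j|\lesssim C/n$. Hence their $\ell_p$-norm is $\lesssim C$.

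It remains to correct the ends. The new starting distribution of $i$ is at most $2N_i\theta_{Q_i}$. Lemma 2.1, applied in each of the disjoint sets $Q_i$, restores $N_i\theta_{Q_i}$. The new end distribution is at most $2(N_i+N(R)/n)\theta_R$, and these bounds have $\ell_p$-norm at most $4N(R)\theta_R$. Lemma 2.1 in $R$ restores $N_i\theta_R$. $\square$

The next lemma splits off prescribed nodes at a small loss of stability. It is related to the pruning of expanders [17].

**LEMMA 3.5.** *Let $R$ be $\Lambda$-stable, $0<\eta\le1$ and $\Lambda+\eta\le\Lambda_\infty$. Let $Z\subset R$ have at most $m$ elements, where $m\geq1$. Then there are a partition $\mathcal Q$ of $R$ into $(\Lambda+\eta)$-stable sets, in which each node of $Z$ is a singleton, and $Q$-flows $g_Q$ in $R$ with*
$$\|(g_Q(y))_{Q\in\mathcal Q}\|_p\lesssim\big(\eta^{-1}+(\log2m)^{1/p}\big)C(y).$$

PROOF. Among the partitions in which the nodes of $Z$ are singletons, choose $\mathcal Q$ to maximize $\sum N(Q)-(\Lambda+\eta)\operatorname{cut}\mathcal Q$. Any part may be refined, so every part is $(\Lambda+\eta)$-stable.

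Let $\emptyset\ne A\subset R-Z$ and $\lambda=C(A,R-A)$. Let $\xi$ be the capacity of the arcs in $A$ which join different parts, and put $E=\sum_QN(Q\cap A)-N(A)$. Compare $\mathcal Q$ with the partition formed by $A$ and the sets $Q-A$. By subadditivity of $N$,
$$E\ge(\Lambda+\eta)(\xi-\lambda).$$
Next apply the $\Lambda$-stability of $R$ to the partition formed by $R-A$ and the sets $Q\cap A$. This gives
$$E\le\Lambda(\xi+\lambda).$$
Hence $\xi\lesssim\lambda/\eta$ and $E\lesssim\lambda/\eta$.

If $\theta_R(A)\le1/2$, then $N(A)\lesssim\lambda$ by (3.2). Otherwise $N(A)\le2N(R)\theta_R(A)$. Since $N(Q)\theta_Q(A)\le N(Q\cap A)$, there is a number $T$ with $1\le T\lesssim1/\eta$ such that
$$\sum_QN(Q)\theta_Q(A)\le T\,C(A,R-A)+2N(R)\theta_R(A)\quad\text{for all }A\subset R-Z.$$

By the Ford–Fulkerson theorem, the supplies $N(Q)\theta_Q$ of the parts outside $Z$ can be sent simultaneously along paths in $R$ of total load at most $TC$, in such a way that the total ending at each $x\notin Z$ is at most $2N(R)\theta_R(x)$. Let $e_Q(u)$ be the amount from $Q$ which ends at $u\in Z$. It enters through the arcs at $u$, so
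$$\sum_Qe_Q(u)\le TN(u).$$

Call a part *special* if it is a singleton of $Z$, or if $e_Q(u)>N(u)/(mT)^q$ for some $u\in Z$. There are at most $m+(mT)^{q+1}$ special parts. We take their flows $g_Q$ from Lemma 3.4, and these satisfy the required bound.

For the other parts we have
$$\|(e_Q(u))_Q\|_p\le(TN(u))^{1/p}\big(N(u)/(mT)^q\big)^{1/q}\le N(u)/m.$$
We form $g_Q$ from three pieces:

- the paths above, whose load is at most $TC$;
- the flow $\sum_{u\in Z}e_Q(u)g_{\{u\}}/N(u)$, whose $\ell_p$-norm over $Q$ is at most $\max_u|g_{\{u\}}|$;
- the flows of Lemma 2.1, which take the amounts ending outside $Z$ to multiples of $\theta_R$ and have norm $\lesssim C$.

Their sum is a $Q$-flow, and the assertion follows. $\square$

PROOF OF PROPOSITION 3.1. In a partition of $V$, every part except a heaviest one satisfies $N(Q)\le3\kappa(Q)$ by (3.1). Thus $V$ is $6$-stable.

Put $\mathcal Q_0=\{V\}$ and $m_t=2^{2^t}$. For $t=1,2,\dots$, obtain $\mathcal Q_t$ by applying Lemma 3.5 to every $R\in\mathcal Q_{t-1}$, with $\eta=2^{-t/p}$ and $Z=\{v_i\in R;\ i\le m_t\}$. Stop after the first $t$ with $m_t\ge h$.

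Let $Q_t(i)$ be the part of $\mathcal Q_t$ containing $v_i$, and let $g^t$ denote the flows of stage $t$. Put
$$\Gamma_i=\sum_t\frac{N(v_i)}{N(Q_t(i))}\,g^t_{Q_t(i)}.$$
The divergences telescope, so $\Gamma_i$ has the required ends. Since $\sum_{v\in Q}N(v)^p\le N(Q)^p$, stage $t$ contributes $\lesssim2^{t/p}C(y)$ to $\|\Gamma(y)\|_p$.

Once $m_t\ge l$, the node $v_l$ is a singleton, and no later stage uses an arc incident with it. Summing the geometric series up to the first $t$ with $m_t\ge\min\{l,h\}$, we obtain the assertion. $\square$

## 4. Max-flow min-cut theorem on a finite network

Let $G$, $C$ and $S$ be as in Theorem 1.2. For $\emptyset\neq P\subsetneq X$, put
$$\beta_P(x)=C(\{x\},X-P)\quad(x\in P),\qquad\pi_P=\beta_P/\kappa(P).$$
Set $\varepsilon=2^{1-1/s}-1$. We call $P$ *linked* if $\beta_P$ is $\varepsilon$-linked in $P$. The set $X$ is also regarded as linked.

Suppose that $P$ is partitioned into sets, called its *children*. Let $H_P$ be the network obtained from $G$ by contracting each child to a node and, if $P\ne X$, contracting $X-P$ to a node $O$.

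**LEMMA 4.1.** *There are partitions $\{X\}=\mathcal P_0,\mathcal P_1,\dots,\mathcal P_L$ of $X$ into linked sets, each refining the preceding one, such that*

(i) *$L\lesssim\log k$, and every node of $S$ is a singleton in $\mathcal P_L$;*

(ii) *for $P\in\mathcal P_{j-1}$ with its children in $\mathcal P_j$, the network $H_P$ satisfies (3.1).*

PROOF. First we observe that a set $Q$ is linked if

(4.1) $\quad\kappa(Q)^s\le\kappa(Q_1)^s+\kappa(Q_2)^s\quad$ for every partition $\{Q_1,Q_2\}$ of $Q$.

Indeed, put $\lambda=C(Q_1,Q_2)$ and $\beta_i=\beta_Q(Q_i)$, with $\beta_1\le\beta_2$. Then $\kappa(Q_i)=\beta_i+\lambda$. By (4.1) and (2.1),
$$\beta_1+\beta_2\le2^{1/s}(\beta_1+\lambda)+\beta_2-\beta_1,$$
which means $\lambda\ge\varepsilon\beta_1$.

We perform one round for each $\tau=k/2,k/4,\dots$, ending with the first $\tau<1$. In a round, call $A$ *light* if $|A\cap S|\le\tau$ and *heavy* otherwise. Call a heavy set *tight* if it has no heavy subset of smaller $\kappa$. At the start of the round every part contains at most $2\tau$ nodes of $S$. The round consists of two refinements.

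*First refinement.* Partition each part $P$ into light or tight sets so as to minimize $\sum\kappa(Q)^s$.

Every heavy $A\subset P$ has such a partition. Indeed, let $A'$ be a heavy subset of $A$ with least $\kappa$. Then $A'$ is tight, $A-A'$ is light, and
$$\kappa(A')\le\kappa(A),\qquad\kappa(A-A')\le2\kappa(A).$$
By minimality, every union $A$ of children, light or heavy, satisfies $N(A)\le3\kappa(A)$ in $H_P$. One side of every cut of $H_P$ is such a union, so (3.1) holds.

Each child $Q$ satisfies (4.1). If $Q_1$ and $Q_2$ are light, this follows from minimality. If one of them is heavy, it follows from the tightness of $Q$.

*Second refinement.* Leave the light parts unchanged; for them (3.1) is trivial. Partition each tight part $P$ into light sets and singletons so as to minimize $\sum\kappa(Q)^s$. The children satisfy (4.1) by minimality.

Let $A$ be a union of children. If $A$ is light, then $N(A)\le\kappa(A)$. If $A$ is heavy, then $\kappa(P)\le\kappa(A)$ and $P-A$ is light. The complement of $A$ in $H_P$ then has $N$-value at most $\kappa(P)+\kappa(P-A)\le3\kappa(A)$. Thus (3.1) holds again.

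After the round, every part is light or a singleton. This proves (i). $\square$

The following lemma is the heart of the proof. For a function $c$ on $Y$, let $c[A]$ be its sum over the arcs joining $A$ and $X-A$.

**LEMMA 4.2.** *There is a finite family $\mathcal F$ of pairs $(U,c)$, where $\emptyset\neq U\subsetneq X$ and $c\ge0$ is a function on $Y$, with the following properties.*

(i) *$\sum_{(U,c)\in\mathcal F}c(y)^p\lesssim(\log k)\,C(y)^p$ on $Y$.*

(ii) *If $A\subset X$ separates $a,b\in S$, then there is a pair $(U,c)\in\mathcal F$ such that $U$ separates $a,b$ and $c[A]\ge\kappa(U)$.*

PROOF. Let $P\in\mathcal P_{j-1}$ meet $S$, and suppose that $H_P$ has at least two nodes. Associate with each node $v$ of $H_P$ a set $U_v$: the child itself if $v$ is a child, and $P$ if $v=O$. Then $N(v)=\kappa(U_v)$.

Enumerate the nodes with $O$ first, if it is present, and then the children in decreasing order of $|Q\cap S|$. Apply Proposition 3.1, where $v_1,\dots,v_h$ are $O$ and the children meeting $S$. Then $h\le k+1$. Put $\rho_l=(\log(2\min\{l,h\}))^{1/p}$.

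We convert the flows $\Gamma_i$ into flows in $P$. Regard them as functions on $Y$, and let $t_i(v)$ be the divergence of $\Gamma_i$ at the node $v$ of $H_P$.

On a child $Q=v_l$ we have $\|\operatorname{div}\Gamma(x)\|_p\lesssim\rho_l\beta_Q(x)$. By Lemma 2.1 we can add flows in $Q$, of norm $\lesssim\rho_lC$, after which the divergence of $\Gamma_i$ on $Q$ is $t_i(Q)\pi_Q$.

Next let $\Gamma^O$ be the part of $\Gamma$ on the arcs incident with $O$. On $P$ its divergence has norm $\lesssim\beta_P$, and the total of its $i$-th coordinate is $-t_i(O)$. By Lemma 2.1 we can replace $\Gamma^O$ by flows in $P$, of norm $\lesssim C$, whose divergence is $\operatorname{div}\Gamma_i^O+t_i(O)\pi_P$ on $P$.

We obtain flows $g_v$ in $P$, for $v=v_1,\dots,v_h$, with

(4.2) $\quad\operatorname{div}g_v=\kappa(U_v)(\pi_{U_v}-\bar\pi)$,

where $\bar\pi=\sum_{v'}\theta_V(v')\pi_{U_{v'}}$ does not depend on $v$. On every arc we have $\sum_v|g_v|^p\lesssim(\log k)C^p$. A child $Q$ meeting $S$ has index $l\le2|P\cap S|/|Q\cap S|$. So on the arcs in such a child we have the better bound

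(4.3) $\quad\sum_v|g_v|^p\lesssim\log\big(4|P\cap S|/|Q\cap S|\big)\,C^p$.

Let $\mathcal F$ consist of two kinds of pairs:

- $(U_v,6|g_v|)$, for all $j$, $P$ and $v$ as above;
- $(Q,c_Q)$, for all $j$ and all $Q\in\mathcal P_j$ with $Q\ne X$, where $c_Q=3C/\varepsilon$ on the arcs in $Q$ and $c_Q=0$ elsewhere.

To prove (i), fix an arc $y$. The second kind contributes $\lesssim L\,C(y)^p$. The parts which meet $S$ and contain both ends of $y$ form a chain. Estimate (4.3) applies to every member of this chain except the last, and the logarithms telescope to $\lesssim L+\log k$. The last member contributes $\lesssim(\log k)C(y)^p$. This proves (i).

To prove (ii), suppose that $a\in A$ and $b\notin A$. In the hierarchy, ascend from $\{a\}$ to the last part which does not contain $b$, pass to its sibling containing $b$, and descend to $\{b\}$. This gives linked sets $U_0=\{a\},U_1,\dots,U_n=\{b\}$. All of them separate $a,b$, and any two consecutive ones are associated with two nodes of one network $H_P$.

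The numbers $\pi_{U_i}(A)$ start at $1$ and end at $0$. If one of them lies in $[1/3,2/3]$, then $c_{U_i}[A]\ge\kappa(U_i)$, because $U_i$ is linked. Otherwise two consecutive ones differ by at least $1/3$. One of the two then differs from the corresponding $\bar\pi(A)$ by at least $1/6$. By (4.2), its flow satisfies $6|g_v|[A]\ge\kappa(U_v)$. $\square$

PROOF OF THEOREM 1.2. For distinct $a,b\in S$, define a capacity by
$$C_{ab}(y)=\max\{c(y)/\kappa(U);\ (U,c)\in\mathcal F,\ U\text{ separates }a,b\}.$$
By Lemma 4.2(ii), every cut separating $a,b$ has $C_{ab}$-capacity at least $1$. The Ford–Fulkerson theorem gives a flow $j_{ab}$ from $\varphi_a$ to $\varphi_b$ with $|j_{ab}|\le C_{ab}$.

Let $f$ be of pair type with terminals in $S$. Then $\|f(U)\|_p^p$ is the sum of $d_i^p$ over the pairs separated by $U$. Therefore
$$\sum_i|d_ij_{a_ib_i}(y)|^p\le\sum_{(U,c)\in\mathcal F}c(y)^p\,\frac{\|f(U)\|_p^p}{\kappa(U)^p}\lesssim\frac{(\log k)\,C(y)^p}{M_p^*(f;C)^p}.\qquad\square$$

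## 5. Max-flow min-cut theorem on an infinite network

We pass to the limit along an exhaustion, as in [11; Section 3].

PROOF OF THEOREM 1.1. Let $w$ be feasible for (1.1) with value $t$. Since $w$ has finite support, $tf(A)$ is a signed sum of the vectors $w(y)$ over the arcs joining $A$ and $X-A$. So $t\|f(A)\|_p\le\kappa(A)$, which proves the first inequality.

If $G$ is finite and $C>0$, the second inequality follows from Theorem 1.2. If $C$ has zeros, apply that theorem to $C+\eta$ and let $\eta\to0$. After removing circulations we have $|j_{ab}|\le1$, so a subsequence of the flows converges.

Now let $G$ be infinite. Let $G_n$ be an increasing exhaustion by finite connected subnetworks containing the terminals. Let $M_n^*$ be the value of (1.2) on $G_n$, attained by $A_n$. Then $M_n^*\le M_{n+1}^*\le M_p^*(f;C)$.

Along a subsequence, the characteristic functions of $A_n$ converge pointwise to that of a set $A$. Since $f$ has finite support, $f(A_n)=f(A)\ne0$ for all large $n$ in this subsequence. By Fatou's lemma,
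$$M_p^*(f;C)\le\kappa(A)/\|f(A)\|_p\le\lim_nM_n^*.$$
A flow on $G_n$ is a finitely supported flow on $G$. Hence $M_n^*\le c_p(\log k)^{1/p}M_p(f;C)$ for every $n$, and the theorem follows. $\square$

## 6. Sharpness

In both examples, $C=1$ on every arc.

PROOF OF THEOREM 1.3(a). We use the diamond graphs (cf. [5]). Let $G_0$ be one arc, and obtain $G_j$ by replacing every arc of $G_{j-1}$ by two parallel paths of length two. The network $G_n$ has $4^n$ arcs and at most $4^n$ nodes. For each arc $J$ of $G_j$, $1\le j\le n$, introduce a commodity between the ends of $J$ with demand $d_J=2^{n-j}$.

The descendants of $J$ in $G_n$ contain $2^{n-j}$ arc-disjoint paths between its ends. So a set $A$ separates at most $\kappa(A)/2^{n-j}$ commodities of level $j$, and none if $2^{n-j}>\kappa(A)$. Hence
$$\|f(A)\|_p^p\le\kappa(A)\sum_{j:\,2^{n-j}\le\kappa(A)}2^{(n-j)(p-1)}\le\frac{\kappa(A)^p}{1-2^{1-p}}.$$
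Thus $M_p^*\ge(1-2^{1-p})^{1/p}$.

Let $I$ be the arc of $G_{j-1}$ from which $J$ arose. On the subnetwork descended from $I$, let $u_J$ be the distance to the nearer end of $I$, and put $u_J=0$ elsewhere. The values of $u_J$ at the ends of $J$ differ by $2^{n-j}$. On each arc we have $|\nabla u_J|\le1$, and at most $4n$ of these gradients are nonzero. If $w$ is feasible with value $t$, Hölder's inequality gives
$$t\,n4^n=t\sum_Jd_J^2\le\sum_y\sum_J|w_J(y)||\nabla u_J(y)|\le4^n(4n)^{1/q}.$$
So $M_p\le4n^{-1/p}$. $\square$

For $p=1$ the ratio on series-parallel networks is bounded [5]. By Theorems 1.1 and 1.3(a), for every $1<p<\infty$ these networks already attain the worst order.

PROOF OF THEOREM 1.3(b). Let $G$ be the cube $\{-1,1\}^n$ and $m=\lceil p\rceil$. For each $m$-element set $I\subset\{1,\dots,n\}$, put $f_I(x)=\prod_{i\in I}x_i$. We use two classical facts.

- The edge-isoperimetric inequality [6]: if $|A|=2^{n-\lambda}$, then $\kappa(A)\ge\lambda|A|$.
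- Bonami's inequality [12; Theorem 9.21]: for the uniform probability measure, a polynomial $g$ of degree at most $m$ satisfies $\|g\|_{L^r}\le(r-1)^{m/2}\|g\|_{L^2}$ for $r\ge2$.

Replacing $A$ by its complement if necessary, we may suppose that $1\le\lambda\le n$. Let $g=\sum g_If_I$ with $\sum g_I^2=1$, and take $r=1+\lambda$. Hölder's and Bonami's inequalities give $\sum_{x\in A}g(x)\le2|A|\lambda^{m/2}$. Hence $\|f(A)\|_2\le2|A|\lambda^{m/2}$. Since also $\|f(A)\|_\infty\le|A|$,
$$\|f(A)\|_p\le2|A|\lambda^{m/p}\le2n^{m/p-1}\kappa(A).$$
Thus $M_p^*\ge n^{1-m/p}/2$.

Put $B=\binom{n-1}{m-1}\ge(n/m)^{m-1}$. Each of the $n2^{n-1}$ arcs has $\|\nabla f(y)\|_q=2B^{1/q}$. Pairing $\operatorname{div}w=tf$ with $f$, we obtain
$$t\,2^n\binom nm\le n2^nB^{1/q}.$$
Therefore $M_p\le mB^{-1/p}\le m^2n^{-(m-1)/p}$, and the assertion follows. $\square$
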